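# A SHORT PROOF OF LINEAR CONVERGENCE FOR THE IMPLICIT GRID METHOD

Claude

*Autonomous unpublished manuscript*

## Abstract

Kamesam and Meyer showed that their implicit grid method for separable convex network problems converges linearly when the objective is strongly convex and has a Lipschitz continuous gradient. A short, self-contained proof is given that uses two facts: the chord slopes of a convex function increase, and the unit sphere is compact. It applies to any continuous, separable convex objective with linear equality constraints and finite bounds. If the subproblems are solved exactly and the grid shrinks by a factor $\alpha$ per iteration, the $j$th iterate lies within $O(\alpha^j)$ of the optimal set. Their general convergence theorem is also recovered. For network constraints, an explicit error bound is obtained that does not depend on the objective.

## 1. Introduction

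The subject of this paper is the rate of convergence of a piecewise-linear method for the problem

$$
\begin{aligned}
\text{minimize}\quad & f(x)=\sum_{i=1}^n f_i(x_i)\\
\text{s.t.}\quad & Ax=b,\quad \ell\le x\le u .
\end{aligned}
\tag{1.1}
$$

The bounds $\ell_i<u_i$ are finite, each $f_i$ is continuous and convex on $[\ell_i,u_i]$, and the feasible set $S$ is nonempty. The optimal value is denoted by $f^*$, the optimal set by $S^*$, and the Euclidean norm by $\|\cdot\|$. The set $S^*$ is nonempty and compact.

The implicit grid method of [Kamesam and Meyer 82] solves a sequence of piecewise-linear approximations of (1.1), multiplying the grid sizes by $\alpha\in(0,1)$ at each iteration. Their main result, Theorem 6.7, takes $A$ to be a node-arc incidence matrix and assumes that, on $[\ell,u]$,

i) $f$ is strongly convex, and

ii) $f$ has a bounded Hessian or a Lipschitz continuous gradient.

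It concludes that the iterates converge linearly to the optimal solution, in the sense that the error at iteration $j$ is at most a constant times $\alpha^j$.

We give a simpler proof, which uses neither i) nor ii) and allows $A$ to be any real matrix. It consists of the lemma in the Appendix and the paragraph that follows it. No result from the literature is needed.

## 2. Review of Previous Work

The proof in [Kamesam and Meyer 82] passes through objective values and combines three estimates. Strong convexity and the minimum principle bound the squared distance to the solution by the objective gap. The gap is bounded by the interpolation error, an estimate of the type studied in [Geoffrion 77]. The interpolation error is then bounded by a multiple of the squared grid size, using a lemma quoted from [Thakur 78]. Convergence without i) and ii), their Theorem 6.6, is proved separately from saddle point conditions.

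The closest work to ours is [Hochbaum and Shanthikumar 90]. For an integer matrix and a uniform grid, these authors bound the distance between approximate and exact solutions by a multiple of the grid size. Their bound needs no curvature assumption, so the discovery that such assumptions can be avoided belongs to them.

Proximity proofs of this kind go back to [Cook, et al 86]. Later versions appear in [Eisenbrand, et al 19], and the shortest we know is in [Cui, et al 26, Lemmas 2.1, 2.2 and 3.2]. They choose a nearest optimal solution and decompose the difference of the two solutions into sign-compatible integer vectors, usually the elementary vectors of [Rockafellar 69]. They then bound the number and size of these vectors, and exchange one of them between the two solutions. Two continuous problems are compared through an intermediate integer optimum.

We take the choice of a nearest solution and the exchange step from this line of work. Normalizing errors and passing to a limit is a standard device of perturbation analysis (see [Bonnans and Shapiro 00]). The cycle-or-cut argument used for the explicit network bound goes back to [Minty 60]. What we contribute is the shortcut described next, which we have not seen used for this problem.

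## 3. Solution Methodology

Suppose that an iterate and an optimal solution differ in some coordinate by more than one grid step. The grid segment at the iterate then ends before the optimal solution is reached. By convexity, a small move of the two points toward each other in this coordinate cannot increase the approximate cost of the first plus the true cost of the second. It remains to find a direction of this kind that preserves $Ax=b$.

Since the move may be arbitrarily small, the direction need not be integral or elementary, and no bound on its entries is needed. If the errors were large compared with the grid sizes, any limit of the normalized errors would serve.

This observation removes the decomposition, the bounds on its terms, and the intermediate integer problem from the proximity proofs. It also avoids all three estimates of the original proof. The argument for the rate involves no derivatives, multipliers, or interpolation errors.

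## 4. The Implicit Grid Method

The following is Algorithm 6.5 of [Kamesam and Meyer 82].

**4.1 Algorithm:** Choose $\alpha\in(0,1)$, a point $x^0\in S$, and grid sizes $0<\lambda_i^0\le u_i-\ell_i$. For $j=1,2,\dots$, carry out two steps.

*Step 1:* Set $\lambda^j=\alpha^j\lambda^0$. Let $\hat f_i^j$ be the piecewise-linear interpolant of $f_i$ at $\ell_i$, at $u_i$, and at all points $x_i^{j-1}+k\lambda_i^j$ ($k$ an integer) between them.

*Step 2:* Let $x^j$ be any minimizer of $\hat f^j(x)=\sum_i\hat f_i^j(x_i)$ over $S$.

The only property of the grid that we use is that each segment of $\hat f_i^j$ has length at most $\lambda_i^j$.

**4.2 Theorem:** Apply Algorithm 4.1 to (1.1), where $A$ is any real matrix. Then there is a constant $C$ such that

$$
\operatorname{dist}(x^j,S^*)\le C\alpha^j,\qquad j=1,2,\dots
$$

In particular, if (1.1) has a unique optimal solution, then $\{x^j\}$ converges to it linearly at rate $\alpha$.

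*Proof:* See Appendix.

Strong convexity makes the optimal solution unique, so this contains Theorem 6.7 of [Kamesam and Meyer 82]. Without uniqueness the iterates themselves need not converge: when $f=0$, Step 2 may return any feasible points.

We turn to their Theorem 6.6. A vector $\mu$ is an *optimal multiplier* for minimizing a function $g$ over $S$ if

$$
\min_S g\ \le\ g(w)-\mu^T(Aw-b)\qquad\text{for all } w\in[\ell,u].
\tag{4.1}
$$

An optimal multiplier for $\hat f^j$ is *basic* if it has the form produced by the simplex method. That is, redundant rows of $A$ receive multiplier zero, and the other components solve $B^T\mu=c_B$. Here $B$ is a basis matrix of the remaining rows, and each entry of $c_B$ is the slope of a segment of the corresponding $\hat f_i^j$.

Kamesam and Meyer use basic multipliers in their proof. Some such convention is necessary for boundedness, because in a network one may add any constant to all the multipliers.

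**4.3 Theorem:** In the setting of Theorem 4.2, let $\mu^j$ be an optimal multiplier for $\hat f^j$.

(a) $f(x^j)\to f^*$, and every accumulation point of $\{x^j\}$ is optimal for (1.1).

(b) Every accumulation point of $\{\mu^j\}$ is an optimal multiplier for (1.1).

(c) If the $\mu^j$ are basic and all the one-sided derivatives $f'_{i+}(\ell_i)$ and $f'_{i-}(u_i)$ are finite, then $\{\mu^j\}$ is bounded.

*Proof:* See Appendix.

## 5. Error Bounds for Networks

The proof of Theorem 4.2 does not give a value for $C$. For networks, the same lemma supplies one. This refinement is not needed for either theorem.

**5.1 Proposition:** Let $A$ be a node-arc incidence matrix, and let $y^j$ be a point of $S^*$ nearest to $x^j$. Then

$$
\max_k|x_k^j-y_k^j|\ \le\ \sum_{i=1}^n\lambda_i^j\ =\ \alpha^j\sum_{i=1}^n\lambda_i^0,\qquad j=1,2,\dots
$$

*Proof:* See Appendix.

Thus, for networks, $C=\sqrt n\sum_i\lambda_i^0$ is valid for every objective allowed in (1.1).

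The original proof gives the different bound $\tfrac12(Q/q)^{1/2}\|\lambda^j\|$, where $q$ and $Q$ are the constants in i) and ii). That constant is not part of the statement of Theorem 6.7, and we do not rederive it. It can be smaller than ours for well-conditioned objectives. Ours is smaller when $Q/q>4n^2$, and remains valid when i) or ii) fails. For example, the water distribution problems tested by Kamesam and Meyer contain linear terms and so violate i), but Proposition 5.1 applies to them.

## 6. Conclusions

Linear convergence of the implicit grid method follows from one comparison of chord slopes and one passage to a convergent subsequence. For the distance to the optimal set in (1.1), the rate $\alpha$ requires neither smoothness nor strong convexity. Network structure is used only to make the constant explicit.

## Appendix

Throughout, $y^j$ is a point of $S^*$ nearest to $x^j$, and $d^j=y^j-x^j$. Both points are feasible, so $Ad^j=0$.

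**Lemma:** For each $j\ge1$, there is no vector $e\ne0$ with $Ae=0$ such that

$$
d_i^j\operatorname{sgn}e_i>\lambda_i^j\qquad\text{whenever } e_i\ne0 .
\tag{A.1}
$$

*Proof:* Suppose that $e$ is such a vector. Drop the index $j$, and take $t>0$ small.

If $e_i>0$, then $x_i$ and $x_i+te_i$ lie in a common grid segment $[p,r]$, and (A.1) gives $r\le x_i+\lambda_i\le y_i-te_i$. By convexity, the chord of $f_i$ over $[p,r]$ has slope no greater than the chord over $[y_i-te_i,\,y_i]$. The first chord is a piece of $\hat f_i$, so

$$
\hat f_i(x_i+te_i)-\hat f_i(x_i)\ \le\ f_i(y_i)-f_i(y_i-te_i).
$$

The same inequality holds by reflection if $e_i<0$, and trivially if $e_i=0$.

The points $x+te$ and $y-te$ lie coordinatewise between $x$ and $y$, and $Ae=0$, so both are feasible. Summing over $i$ and using the optimality of $x$ for $\hat f$, we obtain

$$
0\ \le\ \hat f(x+te)-\hat f(x)\ \le\ f(y)-f(y-te).
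$$

Hence $y-te$ belongs to $S^*$. It is strictly nearer to $x$ than $y$ is, a contradiction. ∎

**Proof of Theorem 4.2:** If the theorem fails, then along some subsequence $\|d^j\|/\alpha^j\to\infty$ and $d^j/\|d^j\|$ converges to a unit vector $e$. Clearly $Ae=0$. Whenever $e_i\ne0$, we have along this subsequence

$$
\frac{d_i^j\operatorname{sgn}e_i}{\lambda_i^j}
=\frac{d_i^j\operatorname{sgn}e_i}{\|d^j\|}\cdot\frac{\|d^j\|}{\alpha^j\lambda_i^0}\ \longrightarrow\ \infty,
$$

because the first factor tends to $|e_i|>0$. So (A.1) holds for some $j$, contrary to the lemma. ∎

**Proof of Theorem 4.3:** Part (a) follows from Theorem 4.2, since $S^*$ is closed and $f$ is uniformly continuous on $[\ell,u]$. The arguments for (b) and (c) are essentially those of Kamesam and Meyer, and are included for completeness.

(b) Fix $w\in[\ell,u]$. Convexity gives $f\le\hat f^j$, so (4.1) yields

$$
f^*\ \le\ \min_S\hat f^j\ \le\ \hat f^j(w)-(\mu^j)^T(Aw-b).
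$$

Each $\hat f_i^j(w_i)$ is a convex combination of values of $f_i$ at points within $\lambda_i^j$ of $w_i$. Therefore $\hat f^j(w)\to f(w)$. Passing to the limit along a subsequence with $\mu^j\to\mu$ gives (4.1) for $g=f$.

(c) Every chord slope of $f_i$ lies between $f'_{i+}(\ell_i)$ and $f'_{i-}(u_i)$, so the vectors $c_B$ are bounded. There are finitely many basis matrices $B$, so the solutions of $B^T\mu=c_B$ are bounded as well. ∎

**Proof of Proposition 5.1:** Drop the index $j$, and reverse every arc with $d_i<0$. The numbers $|d_i|$ then form a circulation. Call arc $i$ *long* if $|d_i|>\lambda_i$, and *short* otherwise. Short arcs satisfy the required bound.

There is no directed cycle of long arcs. Otherwise the vector with $e_i=\operatorname{sgn}d_i$ on the cycle and $e_i=0$ elsewhere would contradict the lemma.

Let $k$ be a long arc. Let $U$ consist of its head and all nodes reachable from its head along directed paths of long arcs. The tail of $k$ is not in $U$, so $k$ enters $U$. Every arc leaving $U$ is short. Since the flow into $U$ equals the flow out of $U$,

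$$
|d_k|\ \le\sum_{i\text{ enters }U}|d_i|\ =\sum_{i\text{ leaves }U}|d_i|\ \le\ \sum_{i=1}^n\lambda_i .\qquad ∎
$$
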